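# Least absolute deviation without truncation is minimax optimal for heavy-tailed vector autoregression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the minimax excess risk of least absolute deviation (LAD) regression for a stable $d$-dimensional vector autoregression of fixed order whose innovations have only a finite $\alpha$-th moment, $\alpha\in(1,2]$. For $n\gtrsim d\log n$ observations it equals $\sqrt d\,(d/n)^{3/2-1/\alpha}$ up to constants. The best earlier bound, proved for a Catoni type truncated estimator, decays like $n^{-(1-1/\alpha)}$ up to logarithms. The optimal rate is attained by the classical LAD estimator with an intercept, with no truncation, penalty or tuning. For innovations with power tails, the same estimator has excess risk of order $1/n$. We also show that the expected risk of constant-step stochastic gradient descent diverges in this model, which offers an explanation of the reported blow-up of LAD.

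## 1. Introduction

Let $Z_t\in\mathbb R^d$ follow the vector autoregression (VAR) of order $p$,
$$Z_t=\Phi_1Z_{t-1}+\dots+\Phi_pZ_{t-p}+\varepsilon_t=\theta^*X_t+\varepsilon_t,\tag{1.1}$$
where $\theta^*=[\Phi_1,\dots,\Phi_p]$ and $X_t=(Z_{t-1},\dots,Z_{t-p})$. When the innovations have no variance, a forecast is naturally judged by the risk $R(\mu,\theta)=\mathbb E|Z_1-\mu-\theta X_1|$, where $|\cdot|$ is the Euclidean norm. The classical least absolute deviation (LAD) estimator is
$$(\hat\mu,\hat\theta)\in\mathop{\arg\min}_{\mu\in\mathbb R^d,\ \theta\in\mathbb R^{d\times pd}}\ \sum_{t=1}^n|Z_t-\mu-\theta X_t|.\tag{1.2}$$

The regressors in (1.1) are as heavy-tailed as the errors, and the absolute loss does not limit their influence. Finite-sample theory has therefore modified (1.2). Building on [1, 5], Zhang and Zhou [23] truncated the loss for i.i.d. data with two moments, and Chen et al. [6] treated $\alpha<2$ moments. Wang, Li, Xiao, Xu and Zhang [20] extended the method to mixing time series. For (1.1), their Theorem 4.4 bounds the excess risk at confidence $1-\delta$ by a multiple of
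$$\Big(\frac{\log n}{n}\big(\log(1/\delta)+p^2d^2\log n\big)\Big)^{1-1/\alpha}.\tag{1.3}$$
From a scalar example and from simulations, they conclude that truncation is essential.

Asymptotic theory points the other way. For scalar autoregression with regularly varying tails, Davis, Knight and Liu [9] showed that LAD converges faster than $n^{-1/2}$. That result is not uniform over a moment class and does not allow $d$ to grow. The finite-sample VAR results in [19, 21] need more than two moments. The fast rates for Lipschitz losses in [8] and the regression rates in [17] concern independent data whose covariates have at least two and four moments, respectively. To our knowledge, (1.3) is the best available excess risk bound for an infinite-variance VAR, and the optimal rate has not been identified.

The contributions of this paper are as follows.

(i) We prove that the minimax excess risk is of order $\sqrt d\,(d/n)^{3/2-1/\alpha}$, with no logarithmic gap. This improves (1.3) by more than a factor $\sqrt n$. For $\alpha=1.2$, the exponent rises from $1/6$ to $2/3$.

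(ii) We prove that (1.2) attains this rate for every $\alpha$. At a fixed confidence level, no truncation can improve its worst-case rate. A modification is needed at very high confidence, and there a median over time segments suffices.

(iii) For innovations with tail index $\nu\in(1,2)$, we show that (1.2) has excess risk $O(d^{3/2}/n)$ and estimation error $O(\sqrt d\,(d/n)^{1/\nu})$. This is a finite-sample, high-dimensional form of the rate in [9].

(iv) In the VAR(1) experiments of [20], we show that the expected risk of the gradient iteration used to compute LAD diverges, although the estimator itself converges at rate $1/n$.

Section 2 states the assumptions and main results. Section 3 derives the upper bounds from auxiliary lemmas. Section 4 treats power tails, and Section 5 revisits the simulations. The remaining proofs are in the appendices.

## 2. Preliminary and Main Results

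### 2.1. Notations, Assumptions and Problem Setting

For a matrix, $|\cdot|$ is the Frobenius norm and $\|\cdot\|_{\rm op}$ is the operator norm. In any dimension, let $\varphi(x)=|x|^2/2$ for $|x|\le1$ and $\varphi(x)=|x|-1/2$ otherwise. This Huber function is used only in the proofs. It is convex, and for $s\ge0$,
$$\tfrac12(|x|^2\wedge|x|)\le\varphi(x)\le|x|^2\wedge|x|,\qquad (s\wedge s^2)\varphi(x)\le\varphi(sx)\le(s\vee s^2)\varphi(x).\tag{2.1}$$
In particular $\varphi(x+y)\le2\varphi(x)+2\varphi(y)$.

Throughout, $d\ge2$, $n\ge3$ and $\alpha\in(1,2]$. We write $\varepsilon$ for a generic innovation.

**Assumption 2.1.** The $\varepsilon_t$ are i.i.d. and centered, and have a density $f$, with

1. $\int|f(x-y)-f(x)|\,dx\le M|y|$ for all $y\in\mathbb R^d$;
2. $\mathbb E|\langle v,\varepsilon\rangle|^\alpha\le1$ for all unit vectors $v$.

**Assumption 2.2.** The companion matrix $\Psi\in\mathbb R^{pd\times pd}$ of (1.1) satisfies $\|\Psi^k\|_{\rm op}\le C_{\rm op}\rho^k$ for all $k\ge0$, where $\rho\in(0,1)$.

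For fixed $d$ these are, after rescaling, the assumptions of [20, Section 4]. We normalize the moment in each direction so that the constants can remain bounded as $d$ grows. Let $\mathcal M$ be the class of models satisfying both assumptions.

Unless stated otherwise, $c$, $C$ and the constants in $\asymp$ are positive and depend only on $(\alpha,M,p,C_{\rm op},\rho)$. They do not depend on $d$, $n$ or $\delta$.

Put $J=(I_d,0,\dots,0)^{\mathsf T}$, so that $X_{t+1}=\Psi X_t+J\varepsilon_t$. We observe $Z_{1-p},\dots,Z_n$ from the stationary solution
$$X_t=\sum_{j\ge1}\Psi^{j-1}J\varepsilon_{t-j}.\tag{2.2}$$
Assumption 2.1(1), applied to half-spaces, shows that $\langle v,\varepsilon\rangle$ has density at most $M/2$ for each unit vector $v$.

Let $\mu^*$ minimize $\mathbb E|\varepsilon-\mu|$, and put $e_t=\varepsilon_t-\mu^*$. Then
$$\mathbb E\big[e_t/|e_t|\big]=0,\qquad |\mu^*|\le\mathbb E|e_t|\le\mathbb E|\varepsilon|\le2\sqrt d.\tag{2.3}$$
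The last step uses $|x|=\sqrt{\pi/2}\,\mathbb E|\langle G,x\rangle|$ for a standard Gaussian vector $G$.

**Definition 2.3.** The excess risks with and without an intercept are
$$\mathcal E(\mu,\theta)=R(\mu,\theta)-R(\mu^*,\theta^*),\qquad \mathcal E_0(\theta)=R(0,\theta)-R(0,\theta^*).$$

The first compares with the best of all forecasts. Since $\mathbb EX_1=0$, the matrix $\theta^*$ also minimizes $R(0,\cdot)$, so the second dominates the excess risk used in [20]. We will see in (3.3) that $\mathcal E_0\le C\mathcal E$. We bound $\mathcal E$ from above and $\mathcal E_0$ from below, so the minimax rate holds for both.

### 2.2. The Cost of Unobserved Shocks

The rate is suggested by the following example. Let the noise be Gaussian, except for a shock of size $n^{1/\alpha}$ that occurs with probability $1/n$. With constant probability the sample contains no shock, and $\theta^*$ is then known only to accuracy $n^{-1/2}$. A future shock multiplies this error by $n^{1/\alpha}$. Its expected cost is $n^{-1}\cdot n^{1/\alpha}\cdot n^{-1/2}$. Appendix A makes this rigorous in every dimension.

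**Theorem 2.4.** Let $M\ge2$, $C_{\rm op}\ge2\rho^{-p}$ and $n\ge Cd$. For every estimator $\tilde\theta$ there is a model in $\mathcal M$ under which
$$\mathbb P\Big(\mathcal E_0(\tilde\theta)\ge c\sqrt d\,(d/n)^{3/2-1/\alpha}\Big)\ge\frac1{48}.$$

### 2.3. The Classical Estimation and Main Result

**Theorem 2.5.** Let Assumptions 2.1 and 2.2 hold, let $\delta\in(0,1)$, and let $n\ge Cd\delta^{-1}\log n$. With probability at least $1-\delta$, every solution of (1.2) satisfies
$$\mathcal E(\hat\mu,\hat\theta)\le C\sqrt d\,\Big(\frac{d}{n\delta}\Big)^{3/2-1/\alpha}.$$

The factor $\sqrt d$ is the order of the risk $R(\mu^*,\theta^*)$ itself.

For small $\delta$ we use a variant of the median-of-means principle [10]. Let $k=2\lceil\log(2/\delta)\rceil+1$. Take $k$ time segments of length $\lfloor n/(2k)\rfloor$, separated by gaps of the same length. Let $\widehat R_j$ be the sum in (1.2) over the $j$-th segment, and define
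$$(\tilde\mu,\tilde\theta)\in\mathop{\arg\min}_{\mu,\theta}\ \operatorname*{median}_{j\le k}\big[\widehat R_j(\mu,\theta)-\min\widehat R_j\big].$$

**Theorem 2.6.** (i) Let Assumptions 2.1 and 2.2 hold, and let $n\ge Ck(d\log n+k)$. With probability at least $1-\delta$,
$$\mathcal E(\tilde\mu,\tilde\theta)\le C\sqrt d\,\Big(\frac{d\log(2/\delta)}{n}\Big)^{3/2-1/\alpha}.$$

(ii) The estimator (1.2) satisfies no such bound. Let $M\ge2$ and $C_{\rm op}\ge2\rho^{-p}$, and fix $d$. There is $c_d>0$ such that, for all large $n$, some model in $\mathcal M$ has $\mathbb P(\mathcal E(\hat\mu,\hat\theta)\ge c_d)\ge c_dn^{-2\alpha}$.

**Remark 2.1.** These results use the independence of the innovations. They make no claim about the general mixing regression problem of [20, Section 2]. The scalar example given there has an atom, so it lies outside Assumption 2.1. We do not optimize the dependence on $p$ or $\rho$.

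## 3. Proof of Theorems 2.5 and 2.6(i)

### 3.1. The Strategy of the Proof

Put $m=pd+1$, $V_t=(1,X_t)\in\mathbb R^m$ and $\Delta=[\mu-\mu^*,\theta-\theta^*]$. The error $\hat\Delta$ of (1.2) minimizes the convex function
$$L(\Delta)=\sum_{t=1}^n\big(|e_t-\Delta V_t|-|e_t|\big),\qquad L(0)=0.\tag{3.1}$$
The proof has three steps.

(i) *Curvature.* The excess risk is comparable to a Huber functional of $\Delta V_1$ (Lemma 3.2).

(ii) *Bounding $L$ from below.* We bound $L$ by an empirical Huber functional, with a remainder that does not grow with $n$ (Lemma 3.3). This is an offset inequality in the spirit of [12], and we prove it with Gibbs measures, as in [1, 24]. The new point is that these measures are log-concave here. This makes their log-partition function a supermartingale, without exponential moments and for regressors of any size. Splitting the noise into layers then removes the usual logarithm.

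(iii) *From the sample to the population.* The empirical Huber functional need not be close to its mean, because the sample may miss the largest shocks. We measure the gap for one fixed vector by a small-ball argument [13, 14] (Lemma 3.4). Helly's theorem, used as in the scenario approach [4], makes the estimate uniform (Lemma 3.5).

### 3.2. The Layer Technique

Attach to each $\varepsilon_t$ an independent uniform variable $U_t$ on $[0,1]$. The next lemma isolates parts of the noise with bounded covariance. Its minimax argument comes from [7, 16].

**Lemma 3.1.** There are events $\mathcal A_1\subset\mathcal A_2\subset\cdots$, determined by $(\varepsilon,U)$, such that
$$\mathbb P(\mathcal A_i^c)\le2^{-i},\qquad |\varepsilon|^2\le64\cdot4^id\ \text{ on }\mathcal A_i,\qquad \big\|\mathbb E[\varepsilon\varepsilon^{\mathsf T}\mathbf 1_{\mathcal A_i}]\big\|_{\rm op}\le64\cdot4^i.$$
Let $\mathcal A_{i,t}$ be the corresponding event for $(\varepsilon_t,U_t)$. If $n\ge Cd\log n$, then the event
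$$\Omega=\Big\{\Big\|\sum_{t=1}^n\varepsilon_t\varepsilon_t^{\mathsf T}\mathbf 1_{\mathcal A_{i,t}}\Big\|_{\rm op}\le384\cdot8^in\ \text{ for all }i\ge1\Big\}$$
has probability at least $1-1/n$.

We write $\chi_t=\mathbf 1_{\mathcal A_{1,t}}$. These variables are i.i.d. with mean at least $1/2$.

### 3.3. Auxiliary Lemmas

For $z\neq0$, let $D(z,h)=|z-h|-|z|+\langle z/|z|,h\rangle\ge0$.

**Lemma 3.2.** Let $\xi$ be a random vector in $\mathbb R^k$, $k\ge2$, with $\mathbb E|\xi|\le b\sqrt k$ for some $b\ge1$. Suppose that $\langle v,\xi\rangle$ has density at most $M/2$ for each unit vector $v$. For every event $\mathcal B$ of probability at least $3/4$ and every $h$,
$$cb^{-3}\sqrt k\,\varphi(h/\sqrt k)\le\mathbb E[D(\xi,h)\mid\mathcal B]\le C\sqrt k\,\varphi(h/\sqrt k).$$

By (2.3), we have $\mathcal E=\mathbb ED(e_1,\Delta V_1)$. Since $\mathbb EX_1=0$, we also have $\mathcal E_0=\mathbb ED(\varepsilon_1,(\theta-\theta^*)X_1)$. Hence
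$$\mathcal E(\mu,\theta)\asymp\sqrt d\,\mathbb E\varphi\Big(\frac{\Delta V_1}{\sqrt d}\Big),\qquad \mathcal E_0(\theta)\asymp\sqrt d\,\mathbb E\varphi\Big(\frac{(\theta-\theta^*)X_1}{\sqrt d}\Big).\tag{3.2}$$
Jensen's inequality gives $\mathbb E\varphi(Y-\mathbb EY)\le4\mathbb E\varphi(Y)$ for any integrable $Y$. Therefore
$$\mathcal E_0(\theta)\le C\mathcal E(\mu,\theta).\tag{3.3}$$

**Lemma 3.3.** For each $\eta\in(0,1)$ there is a random variable $\Xi\ge0$ with $\mathbb E\Xi\le C_\eta d$ such that, on $\Omega$ and for all $\Delta$,
$$\frac{L(\Delta)}{\sqrt d}\ge c\sum_{t=1}^n\chi_t\,\varphi\Big(\frac{\Delta V_t}{\sqrt d}\Big)-\eta\,\frac{n|\Delta|^2}{d}-\Xi.$$
The constant $c$ does not depend on $\eta$.

For $w=(w_0,w')\in\mathbb R\times\mathbb R^{pd}$, put $a_j=(\Psi^{j-1}J)^{\mathsf T}w'$. By (2.2),
$$\langle w,V_t\rangle=w_0+\sum_{j\ge1}\langle a_j,\varepsilon_{t-j}\rangle.$$
Convexity with the weights $1/(j(j+1))$, together with (2.1), gives
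$$\mathbb E\varphi(\langle w,V_1\rangle)\le2w_0^2+2\sum_{j\ge1}j(j+1)\,\mathbb E\varphi(\langle a_j,\varepsilon\rangle).\tag{3.4}$$
Let $\mathcal S_r$ be the set of vectors that a sample of length $r$ may fail to detect:
$$\mathcal S_r=\Big\{w\in\mathbb R^m:\ \mathbb P\Big(\sum_{t=1}^r\chi_t\varphi(\langle w,V_t\rangle)\le1\Big)>e^{-20}\Big\}.$$

**Lemma 3.4.** Let $r\ge C$ and $w\in\mathcal S_r$, and put $\tau_j=\mathbb E[\langle a_j,\varepsilon_1-\varepsilon_2\rangle^2\wedge1]$. Then
$$\tau_j\le Cj/r\quad(j\ge1),\qquad |w|\le Cr^{-1/2},\qquad \mathbb E\varphi(\langle w,V_1\rangle)\le Cr^{-(3/2-1/\alpha)}.$$

**Lemma 3.5.** Let $N\ge4(m+1)$ be an integer with $r=\lfloor n/(2N)\rfloor\ge C\log n$. Let $T\supset\mathcal S_r$ be a symmetric convex body, and let $\|\cdot\|_T$ be the norm with unit ball $T$. With probability at least $1-e^{-N}-1/n$,
$$\sum_{t=1}^n\chi_t\varphi(\langle w,V_t\rangle)\ge\frac N8\big(\|w\|_T-4\big)\qquad\text{for all }w\in\mathbb R^m.$$

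Lemmas 3.1–3.5 are proved in Appendix D.

### 3.4. Proof of the Theorems

**Proof of Theorem 2.5.** Let $N=\lceil C_1d/\delta\rceil$, with $C_1$ to be chosen, and let $r=\lfloor n/(2N)\rfloor$. By Lemma 3.4, the set $\mathcal S_r$ lies in the symmetric convex body
$$T=\big\{w:\ |w|\le Cr^{-1/2},\ \ \mathbb E\varphi(\langle w,V_1\rangle)\le Cr^{-(3/2-1/\alpha)}\big\}.$$
Let $g\sim N(0,I_d/d)$, and define the norm $\|\Delta\|_*=\mathbb E_g\|\Delta^{\mathsf T}g\|_T$. Lemma B.1 gives $\mathbb E_g\|\Delta^{\mathsf T}g\|_T^2\le C\|\Delta\|_*^2$. By (2.1), $\mathbb E_g\varphi(\langle g,h\rangle)\asymp\varphi(h/\sqrt d)$. Using (3.2) and $n/r\le4N$, we obtain
$$\frac{n|\Delta|^2}d=n\,\mathbb E_g|\Delta^{\mathsf T}g|^2\le CN\|\Delta\|_*^2,\qquad \mathcal E(\mu,\theta)\le C\sqrt d\,r^{-(3/2-1/\alpha)}\big(1+\|\Delta\|_*^2\big).\tag{3.5}$$

Apply Lemma 3.5 to $w=\Delta^{\mathsf T}g$, average over $g$, and insert the result in Lemma 3.3. Outside an event of probability $e^{-N}+2/n$,
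$$L(\Delta)/\sqrt d\ge c_1N(\|\Delta\|_*-4)-C_2\eta N\|\Delta\|_*^2-\Xi\qquad\text{for all }\Delta.$$
Here $c_1$ and $C_2$ do not depend on $C_1$ or $\eta$. Fix $\eta$ so that $400C_2\eta\le c_1$. Markov's inequality gives $\mathbb P(\Xi>c_1N)\le Cd/N$. Now choose $C_1$ so large that the total failure probability is at most $\delta$.

On the remaining event, $L(\Delta)\ge c_1N\sqrt d\,(\|\Delta\|_*-6)$ whenever $\|\Delta\|_*\le20$. Since $L$ is convex and $L(0)=0$, it follows that
$$L(\Delta)\ge c_1N\sqrt d\,\big(\|\Delta\|_*/2-6\big)\qquad\text{for all }\Delta.\tag{3.6}$$
As $L(\hat\Delta)\le0$, we get $\|\hat\Delta\|_*\le12$. The theorem follows from (3.5). ∎

**Proof of Theorem 2.6(i).** Let $L_j$ be (3.1) on the $j$-th segment. Define $N$, $r$ and $\|\cdot\|_*$ as above, for the segment length and failure probability $1/100$. Call a segment good if (3.6) holds for it.

For independent segments, the good ones would fail to form a majority with probability at most $2^k100^{-k/2}\le\delta/2$. By Lemma C.1, dependence adds at most $Ck\sqrt d\,\rho^{\lfloor n/(2k)\rfloor}\le\delta/2$.

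Suppose the good segments form a majority. Then the median criterion is coercive, and its value at $\Delta=0$ is at most $6c_1N\sqrt d$. At a minimizer $\tilde\Delta$, some good segment therefore satisfies
$$L_j(\tilde\Delta)\le L_j(\tilde\Delta)-\min L_j\le6c_1N\sqrt d.$$
By (3.6), $\|\tilde\Delta\|_*\le24$. Since $r\asymp n/(kd)$, the claim follows from (3.5). ∎

## 4. Application to Innovations with Power Tails

The worst case in Section 2.2 has rare shocks that are far larger than anything in a typical sample. Power tails have no such gap, and LAD benefits from this automatically.

**Assumption 4.1.** There are $\nu\in(\alpha,2)$ and $A\ge1$ such that, for all unit vectors $v$ and all $x\ge1$,
$$A^{-1}x^{-\nu}\le\mathbb P(|\langle v,\varepsilon\rangle|>x)\le Ax^{-\nu}.$$

After rescaling, spherical Student and stable laws of index $\nu$ satisfy Assumptions 2.1 and 4.1 with constants free of $d$. The centered Pareto and Fréchet noises of [20] satisfy them with constants depending on $d$.

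**Theorem 4.2.** Add Assumption 4.1 to the conditions of Theorem 2.5, and let the constants depend also on $\nu$ and $A$. With probability at least $1-\delta$,
$$\mathcal E(\hat\mu,\hat\theta)\le C\sqrt d\,\frac{d}{n\delta},\qquad |\hat\theta-\theta^*|\le C\sqrt d\,\Big(\frac d{n\delta}\Big)^{1/\nu}.$$

*Proof.* Let $w\in\mathcal S_r$. If $a_j\ne0$, put $v=a_j/|a_j|$. Then
$$\tau_j\ge\mathbb P(|\langle v,\varepsilon_2\rangle|\le2)\ \mathbb P\big(|\langle v,\varepsilon_1\rangle|>2+1/|a_j|\big)\ge c\,(|a_j|^\nu\wedge1).$$
By Lemma 3.4 and (C.1), the set $\mathcal S_r$ lies in
$$T=\{w:\ |w_0|\le Cr^{-1/2},\ |w'|\le Cr^{-1/\nu}\}.$$
The upper tail bound gives
$$\mathbb E\varphi(\langle a,\varepsilon\rangle)=\int_0^\infty(x\wedge1)\,\mathbb P(|\langle a,\varepsilon\rangle|>x)\,dx\le C|a|^\nu.$$
By (3.4) and (C.1), we have $\mathbb E\varphi(\langle w,V_1\rangle)\le C/r$ on $T$.

Repeat the proof of Theorem 2.5 with this $T$. It gives $\|\hat\Delta\|_*\le12$, and hence $\mathcal E\le C\sqrt d/r$. It also gives $|\hat\theta-\theta^*|^2/d=\mathbb E_g|(\hat\theta-\theta^*)^{\mathsf T}g|^2\le Cr^{-2/\nu}$. ∎

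## 5. The Simulations Revisited

In [20], LAD is computed by one pass of stochastic gradient descent with a constant step $\eta>0$:
$$\theta_{t+1}=\theta_t+\eta\,(u_tX_t^{\mathsf T}-\gamma S_t),\qquad u_t=\frac{Z_t-\theta_tX_t}{|Z_t-\theta_tX_t|}.\tag{5.1}$$
The starting point $\theta_1$ is fixed. The matrix $S_t$ is a subgradient of the $\ell_1$ penalty, so its entries lie in $[-1,1]$. The next result covers all their simulated VAR(1) models. In this section, constants may depend on everything except $k$.

**Proposition 5.1.** Let Assumptions 2.1, 2.2 and 4.1 hold with $p=1$. Suppose $\Phi_1$ is diagonal, and that one of its diagonal entries $\phi$ has $|\phi|<1/2$. Then $\mathbb E\,\mathcal E_0(\theta_{k+1})\ge ck^{2-\nu}$ for all large $k$.

*Proof.* Let $x_t$ and $\epsilon_t$ be the coordinates of $X_t$ and $\varepsilon_t$ that correspond to $\phi$, so that $x_{t+1}=\phi x_t+\epsilon_t$. The corresponding column of $\theta_{k+1}-\theta^*$ equals $\eta\sum_{t\le k}u_tx_t+O(k)$.

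For $1\le s<k$, put $Y_s=|x_1|+\sum_{1\le j<k,\,j\ne s}|\epsilon_j|$. Since $|u_t|=1$,
$$\Big|\sum_{t\le k}u_tx_t\Big|\ge\Big(1-\frac{|\phi|}{1-|\phi|}\Big)|\epsilon_s|-2Y_s.$$
Choose $C_1$ so that $\mathbb P(Y_s\le C_1k)\ge1/2$ for all $s$, and then choose $C_2>C_1$ large. The $k-1$ events $\{Y_s\le C_1k,\ |\epsilon_s|>C_2k\}$ are disjoint. Each has probability at least $ck^{-\nu}$, and each forces $|\theta_{k+1}-\theta^*|\ge k$. Finally,
$$\mathcal E_0(\theta)\ge\mathbb E|(\theta-\theta^*)X_1|-2\mathbb E|\varepsilon|\ge c|\theta-\theta^*|-C.\qquad∎$$

The lower bound grows faster as $\nu$ decreases, in line with the experiments of [20]. By Theorem 4.2, the exact minimizer (1.2) has excess risk $O_{\mathbb P}(1/n)$ in the same models. A related loss of moments for gradient descent with autoregressive regressors appears in [11].

## Appendix A. Proofs of the Lower Bounds

**Proof of Theorem 2.4.** Split $\mathbb R^d=\mathbb R^{d_1}\times\mathbb R^{d_2}$ with $d_1=\lfloor d/2\rfloor$, and write $x=(x',x'')$. Put $q=d_1/(16n)$ and
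$$\varepsilon_t=\tfrac12\big(G_t+q^{-1/\alpha}\zeta_t\,(H_t,0)\big).\tag{A.1}$$
Here $G_t\sim N(0,I_d)$, $H_t\sim N(0,I_{d_1})$ and $\zeta_t\sim{\rm Bernoulli}(q)$ are all independent. The Gaussian part gives Assumption 2.1(1) with $M=2$, and Minkowski's inequality gives Assumption 2.1(2).

For $B\in\mathbb R^{d_2\times d_1}$, let $\Phi_1x=(0,Bx')$ and $\Phi_j=0$ for $j>1$. Then
$$Z_t'=\varepsilon_t',\qquad Z_t''=B\varepsilon'_{t-1}+G_t''/2.$$
If $\|B\|_{\rm op}\le\rho/2$, then $\|\Psi^k\|_{\rm op}\le2\rho^{k-p}$, so the model belongs to $\mathcal M$.

Give $B$ independent $N(0,1/n)$ entries, and reveal all $(G_t',H_t,\zeta_t)$ to the statistician. The posterior of $B$ is Gaussian. Its rows are independent, with covariance
$$\Sigma=\Big(nI+4\sum_{t=-p}^{n-1}\varepsilon_t'\varepsilon_t'^{\mathsf T}\Big)^{-1}.$$
The sum has at most $2n$ terms. By Markov's inequality, with probability at least $1/2$ we have both $\sum_t\zeta_t\le d_1/2$ and $\sum_t|G_t'|^2\le8nd$.

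On that event, take an orthonormal basis $v_1,\dots,v_k$ of the orthogonal complement of those $H_t$ in the sum with $\zeta_t=1$. Then $k\ge d_1/2$ and $\sum_iv_i^{\mathsf T}\Sigma^{-1}v_i\le9nd$. Two applications of the Cauchy–Schwarz inequality give
$$\operatorname{tr}\Sigma\ge\sum_i\frac1{v_i^{\mathsf T}\Sigma^{-1}v_i}\ge\frac{k^2}{9nd}\ge\frac{cd}n.$$

A Gaussian vector $Y$ with any mean satisfies $\mathbb E|Y|^4\le3(\mathbb E|Y|^2)^2$. By the Paley–Zygmund inequality,
$$\mathbb P\big(|Y|^2\ge\tfrac12\mathbb E|Y|^2\big)\ge1/12.\tag{A.2}$$
Let $\tilde B$ be the block of $\tilde\theta$ that estimates $B$. Applying (A.2) under the posterior, we find that $|\tilde B-B|^2\ge cd^2/n$ with overall probability at least $1/24$. Since $\mathbb E\|B\|_{\rm op}\le2\sqrt{d/n}$, the prior gives mass at most $1/48$ to $\{\|B\|_{\rm op}>\rho/2\}$ when $n\ge Cd$. Hence, for some model in $\mathcal M$, the bound $|\tilde B-B|^2\ge cd^2/n$ holds with probability at least $1/48$.

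Fix such a value of $\tilde\theta$, and evaluate its risk on an independent copy of the process. Use (3.2), then Jensen's inequality given $(\zeta_0,H_0)$, then (A.2):
$$\mathcal E_0(\tilde\theta)\ge c\sqrt d\,q\,\mathbb E\varphi\Big(\frac{q^{-1/\alpha}(\tilde B-B)H_0}{2\sqrt d}\Big)\ge c\sqrt d\,q\,\varphi\big(q^{1/2-1/\alpha}\big)\ge c\sqrt d\,q^{3/2-1/\alpha}.$$
The last step uses $q^{1/2-1/\alpha}\ge1$. ∎

**Proof of Theorem 2.6(ii).** In this proof, constants may depend on $d$. Take $\theta^*=0$ and the noise (A.1) with $q=(Kn)^{-\alpha}$, where $K$ is a large constant. By symmetry, $\mu^*=0$. Consider the event on which

- among the times $1-p\le t\le n$, we have $\zeta_t=1$ exactly for $t=n-1,n$;
- $|H_{n-1}|$ and $|H_n|$ lie in $[1,2]$;
- $\sum_{t=1-p}^n|G_t|\le Cn$.

For large $n$, this event has probability at least $cq^2$. On it, $\sum_{t<n}|V_t|\le C'n$ with $C'$ free of $K$, while $|V_n|$ and $|\varepsilon_n|$ lie in $[Kn/4,2Kn]$.

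The matrix $\Delta_0=\varepsilon_nV_n^{\mathsf T}/|V_n|^2$ has $|\Delta_0|\le8$. For large $K$ it satisfies $L(\Delta_0)\le-Kn/4+8C'n\le-Kn/8$. On the other hand, $L(\Delta)\ge-3Kn|\Delta|$ for all $\Delta$. Thus $|\hat\Delta|\ge1/24$. By Jensen's inequality, deleting the shocks from $V_1$ only lowers the first expectation in (3.2). What remains is Gaussian, and we obtain $\mathcal E(\hat\mu,\hat\theta)\ge c$. ∎

## Appendix B. Auxiliary Results from the Literature

**Lemma B.1** (Borell [3]). Linear images of log-concave probability measures are log-concave. If $\pi$ is log-concave, $\|\cdot\|$ is a seminorm and $s=\int\|x\|\,d\pi$, then $(\int\|x\|^jd\pi)^{1/j}\le Cjs$ for all $j\ge1$, with $C$ absolute.

By a power series expansion and the Paley–Zygmund inequality, there is then an absolute $c_0>0$ such that
$$\int\|x\|^2e^{a\|x\|}d\pi\le Cs^2\quad\text{if }0\le as\le c_0,\qquad \pi(\|x\|\ge s/2)\ge c_0.\tag{B.1}$$

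**Lemma B.2** (from [18, Theorem 1.1]). Let $Y_t$ be independent positive semidefinite $d\times d$ matrices with $\|Y_t\|_{\rm op}\le B$. If $x\ge6\|\sum_t\mathbb EY_t\|_{\rm op}$, then $\mathbb P(\|\sum_tY_t\|_{\rm op}\ge x)\le d\,2^{-x/B}$.

We also use two classical theorems. By the minimax theorem [15], $\min\max=\max\min$ for a separately continuous bilinear function on a product of compact convex sets. By Helly's theorem, a finite family of convex sets in $\mathbb R^m$ with empty intersection has a subfamily of at most $m+1$ sets with empty intersection.

## Appendix C. β-mixing of the VAR($p$) Model

The matrix $\mathcal K=[J,\Psi J,\dots,\Psi^{p-1}J]$ is block triangular, with identity blocks on the diagonal. Thus $\mathcal K^{-1}=\sum_{j<p}(I-\mathcal K)^j$ has operator norm at most $C$. Since $\mathcal K^{\mathsf T}w'=(a_1,\dots,a_p)$, we have
$$|w'|\le C\max_{j\le p}|a_j|,\qquad |a_j|\le C\rho^j|w'|\quad(j\ge1).\tag{C.1}$$

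The next lemma is the usual blocking bound [22], with the dependence on $d$ made explicit.

**Lemma C.1.** Consider $N$ blocks of the process $(X_t,\varepsilon_t,U_t)$, separated by gaps of length $r\ge p$. Their joint law is within $CN\sqrt d\,\rho^r$, in total variation, of the product of their laws.

*Proof.* The state $X_{t+r}$ is the sum of $\Psi^rX_t$, the vector $\mathcal K(\varepsilon_{t+r-1},\dots,\varepsilon_{t+r-p})$, and an independent term. Changing $X_t$ from $x$ to $x'$ is therefore equivalent to shifting these $p$ innovations by $\mathcal K^{-1}\Psi^r(x'-x)$. By Assumption 2.1(1), the law of $X_{t+r}$ changes by at most $C\rho^r|x-x'|$ in total variation.

By (2.2) and (2.3), $\mathbb E|X_t|\le C\sqrt d$. The conditional law of a block given the earlier blocks is thus, on average, within $C\sqrt d\,\rho^r$ of its marginal law. Summing over the blocks proves the claim. ∎

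## Appendix D. Proofs of Auxiliary Lemmas

### D.1. Layers and curvature

**Proof of Lemma 3.1.** Let $S$ be positive semidefinite with trace one, and let $G$ be standard Gaussian. Then
$$\mathbb E|S^{1/2}\varepsilon|=\sqrt{\pi/2}\ \mathbb E|\langle S^{1/2}G,\varepsilon\rangle|\le2.$$
Fix $i$ and put $q=2^{-i-1}$. Let $\mathcal W$ consist of the functions $\omega:\mathbb R^d\to[0,1]$ that vanish for $|x|>4\sqrt d/q$ and satisfy $\mathbb E\omega(\varepsilon)\ge1-q$. This set is convex and weakly compact in $L^2(f\,dx)$.

For each $S$, Markov's inequality shows that the indicator of $\{|x|\le4\sqrt d/q,\ |S^{1/2}x|\le4/q\}$ lies in $\mathcal W$. It satisfies $\mathbb E[\omega(\varepsilon)\varepsilon^{\mathsf T}S\varepsilon]\le16/q^2$. By the minimax theorem, a single $\omega_i\in\mathcal W$ satisfies this bound for all $S$. The events $\mathcal A_i=\bigcap_{j\ge i}\{U<\omega_j(\varepsilon)\}$ then have the stated properties.

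Finally, Lemma B.2 gives $\mathbb P(\Omega^c)\le\sum_{i\ge1}d\,2^{-6\cdot2^in/d}\le1/n$. ∎

**Proof of Lemma 3.2.** Let $v$ be uniform on the unit sphere. Then $|x|=c_k\mathbb E_v|\langle v,x\rangle|$ with $c_k\asymp\sqrt k$, and hence $D(z,h)=c_k\mathbb E_vD(\langle v,z\rangle,\langle v,h\rangle)$. For scalars, $D(z,h)\le2|h|\mathbf 1_{\{|z|\le|h|\}}$. The density bound now gives
$$\mathbb ED(\xi,h)\le C\sqrt k\,\mathbb E_v\varphi(\langle v,h\rangle)\le C\sqrt k\,\varphi(h/\sqrt k).$$
This proves the upper bound, since $D\ge0$.

For the lower bound, let $h\neq0$, let $\Pi$ be the projection onto $h^\perp$, and put $u=\xi/|\xi|$. Then
$$D(\xi,h)=|\xi-h|-\langle u,\xi-h\rangle\ge\frac{|\xi-h|^2-\langle u,\xi-h\rangle^2}{2|\xi-h|}=\frac{|h|^2|\Pi\xi|^2}{2|\xi|^2|\xi-h|}.$$
Now let $v$ be uniform on the unit sphere of $h^\perp$. If $|\Pi\xi|\le x$, then $|\langle v,\xi\rangle|\le x\sqrt{2/(k-1)}$ with probability at least $1/2$ over $v$. The density bound therefore gives $\mathbb P(|\Pi\xi|\le x)\le2Mx\sqrt{2/(k-1)}$.

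For small $c$, each of the events $\{|\Pi\xi|\ge c\sqrt k\}$ and $\{|\xi|\le8b\sqrt k\}$ has probability at least $7/8$. Their intersection with $\mathcal B$ has probability at least $1/2$. On it,
$$D(\xi,h)\ge\frac{c|h|^2}{b^2(8b\sqrt k+|h|)}\ge cb^{-3}\sqrt k\,\varphi(h/\sqrt k).\qquad∎$$

### D.2. Two lemmas on random convex functions

Part (a) of the first lemma takes the place of an exponential moment condition.

**Lemma D.1.** Let $\kappa\in(0,1]$, and let $A,B\ge1$ be random variables. Let $\ell$ be a random convex function on $\mathbb R^2$ such that, for all $h$,
$$|\ell(h)|\le A|h|,\qquad \ell(h)\ge\kappa|h|-B,\qquad \mathbb E\ell(h)\ge\kappa\varphi(h).$$

(a) Suppose $\mathbb E[A^2B]\le H$ and $0<\lambda\le c\kappa^2/H^2$. Then $\mathbb E\log\int e^{-\lambda\ell}d\pi\le0$ for every log-concave probability measure $\pi$.

(b) Suppose $A$ and $B$ are constant and $0<\lambda\le\kappa^2/(8A^2B)$. Then $\mathbb Ee^{-\lambda\ell(h)}\le e^{-\lambda\kappa\varphi(h)/2}$ for every $h$.

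*Proof.* (a) Put $s=\int|h|\,d\pi$ and $\Lambda=\log\int e^{-\lambda\ell}d\pi$. We claim that
$$\Lambda\le-\lambda\int\ell\,d\pi+C\lambda^2s^2A^2B.\tag{D.1}$$
If $\lambda As\le c_0$, this follows from $e^x\le1+x+x^2e^{|x|}$ and (B.1). Otherwise, it follows from $\Lambda\le\lambda B\le B$ and $\lambda\int\ell\,d\pi\le\lambda As$.

Taking expectations in (D.1) and using Jensen's inequality gives
$$\mathbb E\Lambda\le-\lambda\kappa\varphi(s)+C\lambda^2Hs^2.$$
Since $s^2\le2(1\vee s)\varphi(s)$, this is nonpositive when $\lambda(1\vee s)\le c_1\kappa/H$, for a small absolute $c_1$.

In the remaining case, $\lambda s>c_1\kappa/H$. The second part of (B.1) then gives $\int e^{-\lambda\kappa|h|}d\pi\le\exp(-c_2\kappa^2/H)$. Therefore $\mathbb E\Lambda\le\lambda H-c_2\kappa^2/H\le0$.

(b) If $|h|\ge2B/\kappa$, then $\ell(h)\ge\kappa|h|/2\ge\kappa\varphi(h)/2$. Otherwise $\lambda A|h|\le1$ and $|h|^2\le4B\varphi(h)/\kappa$, so
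$$\mathbb Ee^{-\lambda\ell(h)}\le1-\lambda\kappa\varphi(h)+\lambda^2A^2|h|^2\le1-\lambda\kappa\varphi(h)/2.\qquad∎$$

The second lemma turns a bound on an integral into a bound on a supremum. It uses a shrinking argument familiar from [2].

**Lemma D.2.** Let $\Gamma\ge0$ be a deterministic convex function on $\mathbb R^k$ with $\Gamma(0)=0$ and $\int e^{-\Gamma}<\infty$. Let $\pi$ be the probability measure with density proportional to $e^{-\Gamma}$. Let $G$ and $Q$ be random convex functions such that

- $|G(w)|\le Y|w|$ for an integrable $Y$;
- $Q\ge0$ is even, and $Q(2w)\le4Q(w)$;
- $\mathbb EG\le K\Gamma$ and $\mathbb EQ\le K\Gamma$ for some $K\ge1$;
- $\mathbb E\log\int e^{Q-G}d\pi\le0$.

Then $\mathbb E\sup_w\,[Q(w)/4-G(w)-\Gamma(w)]\le2k\log(8K)$.

*Proof.* Fix $w$ and substitute $x=(w+v/K)/2$ in the integral. Convexity and the growth condition on $Q$ give
$$G(x)\le\tfrac12G(w)+\tfrac12G(v/K),\quad \Gamma(x)\le\tfrac12\Gamma(w)+\Gamma(v),\quad Q(x)\ge\tfrac18Q(w)-\tfrac14Q(v/K).$$
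By Jensen's inequality,
$$\log\int e^{Q-G}d\pi\ge\tfrac12\big(\tfrac14Q-G-\Gamma\big)(w)-k\log(2K)-\int\big(\tfrac14Q+\tfrac12G\big)(v/K)\,d\pi(v).$$
Take the supremum over $w$, and then expectations. Since $K\Gamma(v/K)\le\Gamma(v)$, the last integral has mean at most $\int\Gamma\,d\pi$. Since $\Gamma(v)/2\ge\Gamma(v/2)$,
$$\int\Gamma\,d\pi\le2\log\int e^{\Gamma/2}d\pi\le2k\log2.\qquad∎$$

### D.3. Proof of Lemma 3.3

**Step 1: Reduction to planes.** Let $P$ be a uniformly distributed $2\times d$ matrix with orthonormal rows. Then $|x|=\sigma_d\mathbb E_P|Px|$ with $\sigma_d\asymp\sqrt d$. Also $\mathbb E_P|Px|^2=2|x|^2/d$, and $\mathbb E_P|Px|^j\le C_j(|x|/\sqrt d)^j$ for each $j\geq1$.

Fix $P$ until Step 5. Put
$$\xi=P(\varepsilon-\mu^*),\qquad u=\xi/|\xi|,\qquad b=2+|P\mu^*|,$$
so that $(\mathbb E|\xi|^\alpha)^{1/\alpha}\le b$. For $h\in\mathbb R^2$ and $W\in\mathbb R^{2\times m}$, define
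$$\ell(h)=|\xi-h|-|\xi|+\langle\mathbb Eu,h\rangle,\qquad L_P(W)=\sum_{t=1}^n\ell^{(t)}(WV_t).$$
A superscript $(t)$ means that the function is built from $(\varepsilon_t,U_t)$.

Differentiating $|x|=\sigma_d\mathbb E_P|Px|$ and using (2.3) shows that $\mathbb E_P\langle\mathbb Eu,Py\rangle=0$ for every $y\in\mathbb R^d$. Hence
$$L(\Delta)=\sigma_d\,\mathbb E_PL_P(P\Delta).\tag{D.2}$$

**Step 2: Splitting the loss.** Let $i_0=\lceil6\log_2b\rceil+C_0$, where $C_0$ is a large integer constant. For $i\ge i_0$, put
$$\mathcal B_i=\mathcal A_i\cap\{|\xi|\le2^ib\},\qquad \beta_i=\mathbb E[u\mid\mathcal B_i],\qquad \ell_i(h)=\mathbf 1_{\mathcal B_i}\big(|\xi-h|-|\xi|+\langle\beta_i,h\rangle\big).$$
The events $\mathcal B_i$ increase, and $\mathbb P(\mathcal B_i^c)\le2^{1-i}$. Thus $\ell_i\to\ell$ almost surely, and $|\beta_i-\beta_{i-1}|\le2^{3-i}$ for $i>i_0$.

By Lemma 3.2, with $\kappa=cb^{-3}\le1$,
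$$\kappa\varphi(h)\le\mathbb E[\ell_i(h)\mid\mathcal B_i]=\mathbb E[D(\xi,h)\mid\mathcal B_i]\le C\varphi(h).$$
Letting $h\to\infty$ in the direction $-\beta_i$ shows that $|\beta_i|\le1-\kappa$. On $\mathcal B_i$ we therefore have
$$|\ell_i(h)|\le2|h|,\qquad \ell_i(h)\ge\kappa|h|-2|\xi|.\tag{D.3}$$

Put $\gamma=(1-1/\alpha)/3$, and let $q_i=2^{-\gamma i}$ for $i>i_0$. For large $C_0$, we can choose $q_{i_0}\in(0,1)$ so that $s_i=\sum_{j=i_0}^i(4^{-j}+q_j)$ increases to $1$. Define
$$\tilde\ell_{i_0}=\ell_{i_0},\qquad \tilde\ell_i=\ell_i+\frac{s_{i-1}}{q_i}(\ell_i-\ell_{i-1})\quad(i>i_0).$$
The partial sums of the next series telescope to $s_i\ell_i$. Hence
$$\ell=\sum_{i\ge i_0}\big(4^{-i}\ell_i+q_i\tilde\ell_i\big).\tag{D.4}$$

We check that $\tilde\ell_i$, conditionally on $\mathcal B_i$, satisfies Lemma D.1 with $\kappa/2$ in place of $\kappa$. For $i=i_0$ this follows from (D.3), with $A=2$ and $B=1+2|\xi|$. For $i>i_0$ there are two cases.

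- On $\mathcal B_{i-1}$, the function $\tilde\ell_i$ is $\ell_i$ plus a linear function of slope at most $2^{3-i+\gamma i}\le\kappa/2$. We take $A=3$ and $B=1+2|\xi|$.
- On $\mathcal B_i\setminus\mathcal B_{i-1}$, it is $\ell_i$ times a factor in $[1,2^{1+\gamma i}]$. We take $A=2^{2+\gamma i}$ and $B=1+2^{2+\gamma i}|\xi|$.

In both cases $\tilde\ell_i$ is convex. It vanishes outside $\mathcal B_i$. By Hölder's inequality and the choice of $\gamma$,
$$\mathbb E[A^2B\mid\mathcal B_i]\le Cb+Cb\,2^{3\gamma i}\,\mathbb P(\mathcal B_{i-1}^c)^{1-1/\alpha}\le Cb.$$
Moreover, $\mathbb E(\ell_i-\ell_{i-1})(h)=\mathbb E[D(\xi,h)\mathbf 1_{\mathcal B_i\setminus\mathcal B_{i-1}}]$ lies in $[0,C\varphi(h)]$. Therefore
$$\kappa\varphi(h)\le\mathbb E[\tilde\ell_i(h)\mid\mathcal B_i]\le C2^i\varphi(h).$$

Let $\lambda=cb^{-8}$ with $c$ small. Conditionally on $\mathcal B_i$, Lemma D.1(a) applies to $\tilde\ell_i$ with parameter $\lambda$. Lemma D.1(b) applies to $\ell_i$ with parameter $2^{-i}\lambda$, taking $A=2$ and $B=2^{i+1}b$.

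**Step 3: Conditioning on the larger shocks.** Fix $i\ge i_0$. Let $I$ be the set of times $1\le t\le n$ at which $\mathcal B_i$ occurs. Let $\mathcal G$ be generated by $I$ and by all $(\varepsilon_t,U_t)$ with $t\notin I$, including those with $t\le0$.

Given $\mathcal G$, the pairs $(\varepsilon_t,U_t)$, $t\in I$, are i.i.d., with the law conditioned on $\mathcal B_i$. The vector $V_t$ depends only on $\mathcal G$ and on the earlier pairs. Write $V_t=V_t'+V_t''$, where
$$V_t''=\Big(0,\ \sum_{s\in I,\,s<t}\Psi^{t-s-1}J\varepsilon_s\Big).$$
Then $V_t'$ is $\mathcal G$-measurable. Define
$$G_i(W)=\sum_{t\in I}\ell_i^{(t)}(WV_t),\qquad \tilde G_i(W)=\sum_{t\in I}\tilde\ell_i^{(t)}(WV_t),$$
$$Q_i(W)=\sum_{t\in I}\varphi(WV_t),\qquad \Gamma_i(W)=\sum_{t\in I}\varphi(WV_t')+8^in|W|^2.$$

Since $\mathcal B_i\subset\mathcal A_i$, Lemma 3.1 and Minkowski's inequality over the lags give
$$\mathbb E[|WV_t''|^2\mid\mathcal G]\le C4^i|W|^2,\qquad \sum_{t=1}^n|WV_t''|^2\le C8^in|W|^2\ \text{ on }\Omega.$$
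Consequently,
$$\mathbb E[Q_i(W)\mid\mathcal G]\le C\Gamma_i(W),\qquad \Gamma_i(W)\le2Q_i(W)+C8^in|W|^2\ \text{ on }\Omega.\tag{D.5}$$
By Step 2, the conditional means of $G_i$ and $\tilde G_i$ given $\mathcal G$ are at most $C2^i\Gamma_i$.

**Step 4: A bound for each layer.** Put $\eta_i=\eta\lambda\kappa8^{-i}$, and let $\pi$ have density proportional to $e^{-\eta_i\Gamma_i}$. This measure is log-concave and $\mathcal G$-measurable.

For $t\in I$, let $\pi_t$ be the probability measure proportional to
$$\exp\Big(-\lambda\sum_{s\in I,\,s<t}\tilde\ell_i^{(s)}(WV_s)\Big)\,\pi(dW).$$
Then
$$\log\int e^{-\lambda\tilde G_i}d\pi=\sum_{t\in I}\log\int e^{-\lambda\tilde\ell_i^{(t)}(WV_t)}\,\pi_t(dW).$$
The image of $\pi_t$ under $W\mapsto WV_t$ is log-concave, and it is determined by $\mathcal G$ and the past. By Lemma D.1(a), each summand has nonpositive conditional mean. Hence
$$\mathbb E\Big[\log\int e^{-\lambda\tilde G_i}d\pi\ \Big|\ \mathcal G\Big]\le0.$$

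Iterating Lemma D.1(b) shows that $\exp\big(2^{-i}\lambda(\kappa Q_i/2-G_i)(W)\big)$ has conditional mean at most one for each $W$. By Fubini's theorem and Jensen's inequality, the logarithm of its $\pi$-integral also has nonpositive conditional mean.

Now apply Lemma D.2 given $\mathcal G$, with $k=2m$, $\Gamma=\eta_i\Gamma_i$ and $K=C2^i/\eta_i$. Use it once with $(G,Q)=(\lambda\tilde G_i,0)$ and once with $(G,Q)=2^{-i}\lambda\,(G_i,\kappa Q_i/2)$. The integrability condition holds because the $V_t$ are bounded given $\mathcal G$. We obtain $\Xi_i\ge0$ with $\mathbb E\Xi_i\le Cm\log(C2^i/\eta_i)$ such that, for all $W$,
$$\tilde G_i\ge-\frac{\eta_i\Gamma_i+\Xi_i}\lambda,\qquad G_i\ge\frac\kappa8Q_i-2^i\,\frac{\eta_i\Gamma_i+\Xi_i}\lambda.$$

**Step 5: Summing and averaging.** By (D.4), $L_P=\sum_{i\ge i_0}(4^{-i}G_i+q_i\tilde G_i)$. Put
$$\Xi_P=\lambda^{-1}\sum_{i\ge i_0}(2^{-i}+q_i)\,\Xi_i.$$
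Since $\sum_i(2^{-i}+q_i)\,i\le C\log b$, we have $\mathbb E\Xi_P\le C_\eta b^9m$. On $\Omega$, Step 4 and (D.5) give
$$L_P(W)\ge\sum_{i\ge i_0}\kappa\Big(\frac{4^{-i}}8-4\cdot8^{-i}\Big)Q_i(W)-C\eta n|W|^2-\Xi_P.$$
For $i\ge6$, the bracket is at least $4^{-i}/16$. Keeping only the term $i=i_0$,
$$L_P(W)\ge cb^{-15}Q_{i_0}(W)-C\eta n|W|^2-\Xi_P.\tag{D.6}$$

Set $W=P\Delta$ and average over $P$. The event $\Omega$ does not depend on $P$. By (2.3) we have $\mathbb E_Pb^9\le C$, so $\mathbb E\,\mathbb E_P\Xi_P\le C_\eta d$. Also $\mathbb E_P|P\Delta|^2=2|\Delta|^2/d$.

It remains to bound the first term of (D.6). Let $t$ be a time with $\chi_t=1$, so that $|e_t|\le18\sqrt d$. By the Paley–Zygmund and Markov inequalities, there is an absolute constant $C_3$ such that, with probability at least $c$ over $P$,
$$|P\Delta V_t|\ge|\Delta V_t|/\sqrt d,\qquad |Pe_t|\le C_3,\qquad b\le C_3.$$
If $2^{C_0}\ge C_3$, then $\mathcal B_{i_0}$ occurs at time $t$ for each such $P$. Therefore
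$$\mathbb E_P\big[b^{-15}Q_{i_0}(P\Delta)\big]\ge c\sum_{t=1}^n\chi_t\,\varphi(\Delta V_t/\sqrt d).$$
Combining this with (D.2) and (D.6), and replacing $\eta$ by $\eta/C$, proves the lemma. ∎

### D.4. From the sample to the population

**Proof of Lemma 3.4.** Write $h_t=\langle w,V_t\rangle$ and $Y_j=\langle a_j,\varepsilon_1-\varepsilon_2\rangle$. Let $\mathcal F_t$ be generated by $(\varepsilon_s,U_s)_{s\le t}$.

For every real $x$, we have $\tau_j\le4\,\mathbb E[(x+\langle a_j,\varepsilon\rangle)^2\wedge1]$. Conditioning first on all innovations before time $t$ except $\varepsilon_{t-j}$, we obtain
$$\mathbb E[\chi_t(h_t^2\wedge1)\mid\mathcal F_{t-j-1}]\ge\tau_j/8.$$
Use this at the multiples of $j+1$, together with $x^2\wedge1\le2\varphi(x)$ and $e^{-y}\le1-y/2$ on $[0,1]$. Markov's inequality gives
$$e^{-20}<\mathbb P\Big(\sum_{t=1}^r\chi_t(h_t^2\wedge1)\le2\Big)\le\exp\Big(2-\Big\lfloor\frac r{j+1}\Big\rfloor\frac{\tau_j}{16}\Big).$$
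Hence $\tau_j\le Cj/r$ for $j<r$. For $j\ge r$, this bound follows from $\tau_j\le1$.

The density bound gives $\tau_j\ge c(|a_j|^2\wedge1)$. For $r\ge C$, (C.1) then yields
$$|w'|\le Cr^{-1/2},\qquad |a_j|\le C\rho^jr^{-1/2}\quad(j\ge1).$$

Next we bound $w_0$. We have $\mathbb E|h_t-w_0|\le\sum_j|a_j|\le Cr^{-1/2}$. With probability at least $1-e^{-20}$, both $\sum_{t\le r}|h_t-w_0|\le C\sqrt r$ and $\sum_{t\le r}\chi_t\ge r/4$ hold. Since $w\in\mathcal S_r$, some outcome satisfies these two bounds and also $\sum_{t\le r}\chi_t\varphi(h_t)\le1$. For that outcome, let $\bar h$ be the average of $h_t$ over the times $t\le r$ with $\chi_t=1$. Then $\varphi(\bar h)\le4/r$ and $|\bar h-w_0|\le Cr^{-1/2}$. Thus $|w_0|\le Cr^{-1/2}$.

Finally, use Jensen's inequality, Hölder's inequality and $\alpha/(\alpha-1)\ge2$:
$$\mathbb E\varphi(\langle a_j,\varepsilon\rangle)\le\mathbb E\varphi(Y_j)\le\mathbb E\big[|Y_j|(|Y_j|\wedge1)\big]\le2|a_j|\,\tau_j^{1-1/\alpha}\le Cj\rho^jr^{-(3/2-1/\alpha)}.$$
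Inserting this in (3.4), and noting that $r^{-1}\le r^{-(3/2-1/\alpha)}$, proves the last claim. ∎

**Proof of Lemma 3.5.** Take $N$ blocks of length $r$, separated by gaps of length $r$. By Lemma C.1, we may treat them as independent at a cost of $1/n$ in probability. Define the closed convex sets
$$\mathcal C_j=\Big\{w:\ \sum_{t\in\text{block }j}\chi_t\varphi(\langle w,V_t\rangle)\le1\Big\}.$$
A fixed $w\notin T$ lies in $\mathcal C_j$ with probability at most $e^{-20}$.

Let $\mathcal Y$ be a $1/2$-net of the unit ball of the norm dual to $\|\cdot\|_T$, with $|\mathcal Y|\le5^m$. The half-spaces $H_y=\{w:\langle y,w\rangle\ge2\}$, $y\in\mathcal Y$, are disjoint from $T$ and cover $\{\|w\|_T\ge4\}$.

Suppose that $H_y\cap\bigcap_{j\in I}\mathcal C_j$ is nonempty for some $y\in\mathcal Y$ and some $I$ with $|I|\ge N/2$. Let $w^\circ$ be its point of least Euclidean norm. The convex sets $\mathcal C_j\cap H_y\cap\{|w|<|w^\circ|\}$, $j\in I$, have empty intersection. By Helly's theorem, there is $I'\subset I$ with $|I'|\le m+1$ such that $w^\circ$ is also the point of least norm in $H_y\cap\bigcap_{j\in I'}\mathcal C_j$.

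Now fix $(y,I,I')$ and condition on the blocks in $I'$. This point of least norm, if it exists, is then fixed and lies outside $T$. Since $|I\setminus I'|\ge N/4$, it lies in every $\mathcal C_j$, $j\in I\setminus I'$, with probability at most $e^{-5N}$. There are at most $5^m3^N$ triples. So the supposition has probability at most $5^m3^Ne^{-5N}\le e^{-N}$.

Outside this event, every $w$ with $\|w\|_T=4$ lies outside more than $N/2$ of the sets $\mathcal C_j$. It therefore satisfies $\sum_t\chi_t\varphi(\langle w,V_t\rangle)\ge N/2$. By convexity, this sum is at least $N\|w\|_T/8$ whenever $\|w\|_T\ge4$. For $\|w\|_T<4$ the claim is trivial. ∎
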